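# Cramér–Rao Bounds for Polynomial Signals of Arbitrary Degree using Sensors with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract—** A polynomial signal of degree $P$ is observed at $N$ instants by a sensor whose error is white noise plus AR(1) drift. For fixed $P$, Kar, Varshney and Palaniswami showed that the first-order effect of the drift depends only on the zero-frequency value of the error spectrum. We remove the restriction on the degree and determine the asymptotic Cramér–Rao bound of every coefficient $\beta_p$, for all $0\le p\le P\le N-1$. The zero-frequency rule holds if and only if $(P+1)^2=o((p+1)N)$. Beyond this threshold the equivalent noise level is an explicit weighted geometric mean of the spectrum, except in the window where $P\asymp\sqrt N$ and $p$ is bounded. In that window we give a separate limit. The results cover random-walk drift, and the limit formulas extend to all continuous positive spectra and to networks of sensors with stationary drift.

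## I. Introduction

### A. Drift and the equivalent noise level

The baseline of a sensor wanders between calibrations, which limits how well a signal can be measured. Kar, Varshney and Palaniswami [1] quantified this loss in the model

$$z_i=x(i)+\epsilon_i,\qquad x(t)=\sum_{p=0}^P\beta_pt^p,\qquad \epsilon_i=d_i+\nu_i,\qquad 1\le i\le N.\tag{1}$$

The measurement errors $\nu_i\sim\mathcal N(0,\sigma^2)$ and the drift innovations $d_{i+1}-\rho d_i\sim\mathcal N(0,\gamma\sigma^2)$ are independent, with $\gamma>0$ and $0<\rho\le1$. The last calibration took place $\tau\ge1$ steps before the first sample, so $d_{1-\tau}=0$. For $\rho<1$, the value $\tau=\infty$ denotes stationary drift.

Put $q=0$ if $\rho<1$ and $q=1$ if $\rho=1$, and write $Q=P-q$ and $\bar p=p-q$. Let $f$ be the steady-state spectrum of the $q$ times differenced error. The main result of [1] (Propositions 3 and 4 there) states that, for fixed $P$ and $q\le p\le P$, the Cramér–Rao bound (CRB) of $\beta_p$ is

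$$V_p=\frac{f(0)\,K}{p^{2q}(2\bar p+1)N^{2\bar p+1}}\left[1-\frac{(2\bar p+1)(\kappa_1+\kappa_2L)}{N}+O(N^{-2})\right].\tag{2}$$

Here $0^0=1$, the constants $\kappa_1,\kappa_2$ depend only on $(\gamma,\rho,\tau)$, and

$$K=\left[(Q+\bar p+1)\binom{Q+\bar p}{\bar p}\binom Q{\bar p}\right]^2,\qquad L=\frac{(Q+1)^2}{(\bar p+1)^2}.$$

Let $y\in(0,1)$ solve $y+1/y=\rho+(1+\gamma)/\rho$. For $\rho=1$, the formula of [1] for the constant term simplifies to

$$V_0=\sigma^2(\gamma\tau+1-y)+\frac{\sigma^2P^2}{yN}+O(N^{-2}).\tag{3}$$

Let $W_p$ be the CRB when the $q$ times differenced error is white with unit variance. To first order, (2) says that $V_p\sim f(0)W_p$. We call this the *zero-frequency rule*.

### B. Signals of growing degree

A longer record often calls for a polynomial of higher degree, and (2) gives no information when $P$ grows with $N$. This paper determines $V_p$ up to a factor $1+o(1)$ for every choice of $P$ and $p$. For the constant term and $\rho<1$, the answer is as follows.

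| Degree | Limit of $V_0/W_0$ |
|---|---|
| $P=o(\sqrt N)$ | $f(0)$ |
| $P^2/N\to\lambda\in(0,\infty)$ | an explicit function of $\lambda$ that also depends on $\tau$ |
| $\sqrt N\ll P\ll N$ | the one-step prediction variance $\sigma^2\rho/y$ |
| $P/N\to c\in(0,1)$ | a weighted geometric mean of $f$ over $[2\arcsin c,\pi]$ |
| $P/N\to1$ | $f(\pi)$ |

These levels can be far apart. For $\rho=0.9$ and $\gamma=1.5$, the first, third and last are $151\sigma^2$, about $3.04\sigma^2$ and about $1.42\sigma^2$. We also show that (2) and (3) hold with a uniform remainder whenever $P=o(\sqrt N)$.

### C. Related work

For fixed degree and stationary errors, the zero-frequency rule and the asymptotic efficiency of least squares go back to Grenander [2]. Second-order terms were found by Peleg and Porat [3] for white noise and in [1] for drift. For linear trends, Lee and Lund [4] refined the efficiency statement under autoregressive errors, and Canjels and Watson [5] treated roots near unity. Ginovyan [6] surveys the case of a constant signal. All of these works fix the degree. We know of no earlier determination of the bound under correlated errors for arbitrary $P$ and $p$.

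Geometric means of a spectrum are familiar from Szegő's extremal problem [7]. For $p=P$ and stationary errors, $V_p$ is a multiple of a Christoffel function for the varying weight $|1-e^{\mathrm i\omega}|^{2P}f(\omega)$. That case is close in form to Szegő theorems for arcs [8] and for varying weights [9].

The scale $P\asymp\sqrt N$ is well known for polynomials on equispaced points [10]. The projection that appears at this scale is the discrete Laguerre kernel of Borodin and Olshanski [11]. Our proofs also use the Laguerre correspondence between Toeplitz and Wiener–Hopf operators [12], strong limits of finite sections [13], and an inequality due to Darroch [14].

Section II sets up the problem. Section III gives the bounds for one sensor, and Section IV treats several sensors. Section V concludes, and the proofs are in the appendices.

## II. Problem Formulation

We keep the signal of (1) and allow a more general error.

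*1) Gaussian error:* The error has mean zero and a known nonsingular covariance.

*2) Asymptotically stationary differences:* Fix an integer $q\ge0$, put $n=N-q$, and let $\Delta$ be the forward difference. The covariance $\Gamma_n$ of $\Delta^q\epsilon\in\mathbb R^n$ is the leading $n\times n$ block of a fixed operator

$$\Gamma=T(f)+\Xi\tag{4}$$

on $\ell^2$, which is positive and has a bounded inverse. Here $\Xi$ is compact, and $T(f)_{jk}=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)e^{\mathrm i(j-k)\omega}d\omega$ with $f$ even, continuous and strictly positive.

*3) Arbitrary degree:* Limits are taken as $N\to\infty$. The integers $q\le p\le P\le N-1$ may depend on $N$ in any way. As before, $Q=P-q$ and $\bar p=p-q$.

### A. Sensor calibration and noise covariance

For $\rho<1$, model (1) satisfies these assumptions with $q=0$ and

$$f(\omega)=\sigma^2+\frac{\gamma\sigma^2}{|1-\rho e^{\mathrm i\omega}|^2},\qquad \Xi_{jk}=-\frac{\gamma\sigma^2\rho^{2\tau}}{1-\rho^2}\,\rho^{j+k-2}.\tag{5}$$

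For $\rho=1$ it satisfies them with $q=1$, $f(\omega)=\sigma^2(\gamma+|1-e^{\mathrm i\omega}|^2)$ and $\Xi=0$. Set $\bar\rho=\rho$ in the first case and $\bar\rho=0$ in the second. In both cases

$$f(\omega)=|D(e^{\mathrm i\omega})|^2,\qquad D(z)=\sigma_0\frac{1-yz}{1-\bar\rho z},\qquad\sigma_0^2=\frac{\sigma^2\rho}{y}.\tag{6}$$

### B. Cramér–Rao bound

In a Gaussian linear model the CRB equals the least variance of a linear unbiased estimator. Since $p\ge q$, such an estimator of $\beta_p$ annihilates polynomials of degree less than $q$. It therefore has the form $w^T\Delta^qz$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the polynomials of degree at most $Q$. For $v$ in its range, define

$$\mathcal V_n(v)=\min\{w^T\Gamma_nw:\Pi w=v\}=v^T(\Pi\Gamma_n^{-1}\Pi+I-\Pi)^{-1}v.\tag{7}$$

There is a unique $u$ in the range of $\Pi$ such that $u^T\Delta^qx=(-1)^{p+q}\beta_p$ for every signal $x$. Thus

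$$V_p=\mathcal V_n(u),\qquad W_p=\|u\|^2.\tag{8}$$

The results are expressed through the ratios

$$c=\frac{Q+1}n,\qquad\lambda=\frac{(Q+1)^2}n,\qquad\alpha=\frac{\bar p+1}\lambda.\tag{9}$$

Note that $\alpha c\le1$, and that $\alpha\to\infty$ is equivalent to $(P+1)^2=o((p+1)N)$.

## III. Main Result: Single Sensor Case

### A. Computations in the Gram basis

Let $\phi_0,\dots,\phi_{n-1}$ be the orthonormal (Gram) polynomials on $\{1,\dots,n\}$, with $\phi_k(1)>0$. We also regard them as vectors in $\mathbb R^n$. Put

$$\mu_k=\frac{2k+1}n,\quad s_k=\sum_{i=1}^k\log\frac{n+i}{n-i},\quad A_k=\sqrt{\mu_k}\,e^{s_k/2},\quad B_k=\sqrt{\mu_k}\,e^{-s_k/2}.\tag{10}$$

Let $h_j$ be the $p$th elementary symmetric function of $1,\frac12,\dots,\frac1j$. It equals $1$ if $p=0$ and $0$ if $j<p$. Let $J_k$ have the beta-binomial law

$$\Pr(J_k=j)=\binom{k+j}j\binom{n-1-j}{k-j}\Big/\binom{n+k}k,\qquad0\le j\le k.\tag{11}$$

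Finally, let $U$ be the shift $U(w_1,\dots,w_n)^T=(w_2,\dots,w_n,0)^T$.

**Lemma 1.**

*(a) We have $\phi_k(0)=A_k$, $\phi_k(1)=B_k$ and*

$$u=\sum_{k=\bar p}^Qu_k\phi_k,\qquad u_k=A_k\,\mathbb E\,h_{J_k+q},\qquad W_p=\sum_{k=\bar p}^Qu_k^2.\tag{12}$$

*(b) The shift has the entries*

$$\phi_j^T(I-U)\phi_k=\sqrt{\mu_j\mu_k}\;e^{-|s_j-s_k|/2}\times\begin{cases}1,&j\le k,\\(-1)^{j+k},&j>k.\end{cases}\tag{13}$$

*(c) For all $N,P,p$, we have $u^T(I-U)u\le4W_p/\alpha$.*

*Proof:* See Appendix A. ∎

Part (a) rewrites classical formulas and gives $W_p$ as an explicit sum. It remains to find the ratio $V_p/W_p$.

### B. Cramér–Rao bounds for all degrees

Define $\theta\ge0$ and $\zeta\in[c,1]$ by

$$\alpha(\alpha c^2+\theta)=\left(\frac{\theta}{2\sinh(\theta/2)}\right)^2,\qquad\zeta^2=c^2+(1-c^2)\tanh^2\frac\theta2.\tag{14}$$

The left side of the first equation increases from $\alpha^2c^2\le1$, and its right side decreases from $1$ to $0$. Hence $\theta$ is unique. It is continuous in $(\alpha,c)$, with $\theta=\infty$ at $\alpha=0$.

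Let $Y$ be $\zeta$ times a standard Cauchy variable. Define a random frequency $\Omega\in[0,\pi]$ and a noise level $G$ by

$$\sin^2\frac\Omega2=\frac{c^2+Y^2}{1+Y^2},\qquad G(c,\zeta)=\exp\mathbb E\log f(\Omega).\tag{15}$$

By bounded convergence, $G$ and $\mathbb Ef(\Omega)$ are continuous in $(c,\zeta)\in[0,1]^2$.

**Proposition 1.** *If $\alpha\to\infty$ or $\lambda\to\infty$, then*

$$\frac{V_p}{W_p}=G(c,\zeta)+o(1),\qquad\frac{u^T\Gamma_nu}{W_p}=\mathbb Ef(\Omega)+o(1).\tag{16}$$

*Proof:* See Appendix D. ∎

*Remark 1.1: Special values:* We have

$$G(0,0)=f(0),\qquad G(0,1)=\exp\Big(\frac1\pi\int_0^\pi\log f\Big),\qquad G(1,1)=f(\pi).$$

If $\alpha\to\infty$, then $(c,\zeta)\to(0,0)$. If $p$ is fixed and $\lambda\to\infty$, then $\zeta\to1$. For the leading coefficient, $\zeta=c$.

*Remark 1.2: Least squares:* For $q=0$, the quantity $u^T\Gamma_nu$ is the variance of the ordinary least squares estimator. By (16), its asymptotic efficiency is the geometric mean of $f(\Omega)$ divided by the arithmetic mean. Grenander's efficiency theorem therefore fails whenever the limiting law of $f(\Omega)$ is nondegenerate.

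For the remaining window, let $l_i(s)=e^{-s/2}L_{i-1}(s)$, $i\ge1$, be the Laguerre orthonormal basis of $L^2(0,\infty)$. Put

$$\psi(s)=e^{-s/2}\sum_{j\ge0}h_{j+q}\frac{s^j}{j!}.$$

For $p=0$ this is $e^{s/2}$.

**Proposition 2.** *If $p$ is fixed and $\lambda\to\lambda_0\in(0,\infty)$, then $W_p\to\int_0^{\lambda_0}\psi^2$ and*

$$V_p\to\min\Big\{\langle w,\Gamma w\rangle:\ w\in\ell^2,\ \sum_iw_il_i=\psi\text{ a.e. on }(0,\lambda_0)\Big\}.\tag{17}$$

*Proof:* See Appendix D. ∎

*Remark 2.1: All degrees are covered:* If $\alpha$ and $\lambda$ are both bounded, then $\bar p+1=\alpha\lambda$ is bounded and $\lambda\ge1/\alpha$ stays away from zero. So every sequence $(N,P,p)$ has a subsequence covered by Proposition 1 or Proposition 2.

### C. Closed forms for AR(1) drift

For model (1), define

$$F(r)=(1+r)\zeta+\sqrt{(1-r)^2+4rc^2},\qquad a=\frac{1+\bar\rho}{2(1-\bar\rho)},\qquad a_y=\frac{1+y}{2(1-y)}.$$

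Let $\chi=\rho^{2\tau-1}(\rho-y)/(1-\rho y)$ if $\rho<1$, and $\chi=0$ if $\rho=1$. Then $0\le\chi<1$.

**Proposition 3.** *Consider model (1) with $p\ge q$.*

*(a) The noise level in Proposition 1 is*

$$G(c,\zeta)=\frac{\sigma^2\rho}y\left(\frac{F(y)}{F(\bar\rho)}\right)^2.\tag{18}$$

*(b) The limit of $V_p$ in Proposition 2 is*

$$\int_0^{\lambda_0}\Psi^2-\frac{2a\chi}{1-\chi e^{-2a\lambda_0}}\left(\int_0^{\lambda_0}e^{-as}\Psi(s)\,ds\right)^2,\tag{19}$$

*where*

$$\Psi(s)=\sqrt{f(0)}\left[\psi(s)-(a-a_y)\int_0^se^{-a(s-s')}\psi(s')\,ds'\right].$$

*(c) There is a constant $C$, depending only on the noise parameters, such that for all $N,P,p$,*

$$\left|\frac{V_p}{f(0)W_p}-1\right|\le C\,\frac{(P+1)^2}{(p+1)N}.\tag{20}$$

*Moreover, $V_p/W_p\to f(0)$ if and only if $(P+1)^2=o((p+1)N)$.*

*Proof:* See Appendix E. ∎

*Remark 3.1: Approximation region:* For a fixed coefficient, the zero-frequency rule holds exactly when $P=o(\sqrt N)$. For the leading coefficient it holds exactly when $P=o(N)$.

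*Remark 3.2: Dependence on $\tau$:* For $p\ge q$, the calibration time enters the leading term only through $\chi$ in (19). It thus matters to first order only when $\rho<1$, $P\asymp\sqrt N$ and $p$ is bounded.

### D. The constant term for $\rho=1$

One coefficient of model (1) has not yet been covered.

**Proposition 4.** *For $\rho=1$, uniformly in $1\le P\le N-1$,*

$$V_0=(1+o(1))\left[\sigma^2(\gamma\tau+1-y)+G\Big(\frac P{N-1},1\Big)\left(\frac{\binom{N+P-1}P}{\binom{N-1}P}-1\right)\right].\tag{21}$$

*Proof:* See Appendix E. ∎

### E. Second-order terms

The last single-sensor result contains the fixed-degree expansions of [1] as a special case.

**Proposition 5.** *In model (1), let $P=o(\sqrt N)$. Then (2) and (3) hold with $O(N^{-2})$ replaced by $O((P+1)^4/N^2)$, with constants independent of $P$ and $p$.*

*Proof:* See Appendix F. ∎

## IV. Multiple Sensors

Suppose that a fixed number $M$ of independent sensors observe the same signal. Let sensor $m$ satisfy the assumptions of Section II with $q=0$, operator $\Gamma^{(m)}$ and spectrum $f_m$.

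**Proposition 6.** *The conclusions of Propositions 1 and 2 about $V_p$ hold for the network, with*

$$\frac1f=\sum_{m=1}^M\frac1{f_m},\qquad\Gamma^{-1}=\sum_{m=1}^M(\Gamma^{(m)})^{-1}.$$

*Proof:* See Appendix D. ∎

*Remark 6.1: Fusion of local estimates:* Let $G_m$ be the level (15) of sensor $m$. In the range of Proposition 1, the best weighted average of the $M$ local estimates of $\beta_p$ has variance asymptotic to $W_p/\sum_mG_m^{-1}$. Geometric means are superadditive, so $G^{-1}\ge\sum_mG_m^{-1}$, with equality only if the $f_m$ are proportional on the support of $\Omega$. Averaging local estimates is therefore asymptotically optimal for fixed degree, but in general not for growing degree.

## V. Conclusion

We have determined the asymptotic Cramér–Rao bound of each coefficient of a polynomial signal under AR(1) drift, for every degree at which the signal is identifiable. We have also found the exact range in which the zero-frequency rule holds. The noise parameters were held fixed throughout, and no convergence rate was obtained outside the range of (20). Such rates, and long-memory spectra, are natural next questions.

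## Appendix A: Proof of Lemma 1

*Part (a).* Put $R_j(t)=\prod_{i=1}^j(1-t/i)$. Let $b_{k,j}=(k+j)!/(k-j)!$ for $j\le k$, and $b_{k,j}=0$ otherwise. The Gram polynomials are the Hahn polynomials with both parameters zero. Their series and norm [15, §9.5] give

$$\phi_k(t)=B_k\sum_{j=0}^k\frac{b_{k,j}}{j!^2\binom{n-1}j}R_j(t)=A_k\,\mathbb E\,R_{J_k}(t).\tag{22}$$

The second equality uses $\binom kj/\binom{n-1}j=\binom{n-1-j}{k-j}/\binom{n-1}k$ and $\binom{n+k}k/\binom{n-1}k=e^{s_k}$. Setting $t=0$ and $t=1$ gives the two endpoint values.

Since $\Delta R_{j+1}=-R_j$, the polynomial $x=(-1)^qA_k\mathbb ER_{J_k+q}$ satisfies $\Delta^qx=\phi_k$. The coefficient of $t^p$ in $R_j$ is $(-1)^ph_j$, and (12) follows.

*Part (b).* A shifted polynomial differs from the original by terms of lower degree. For $j\le k$, therefore,

$$\phi_j^TU\phi_k=\sum_{i=1}^n\phi_j(i-1)\phi_k(i)-\phi_j(0)\phi_k(1)=1_{j=k}-A_jB_k.$$

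For $j>k$, the symmetry $\phi_k(n+1-t)=(-1)^k\phi_k(t)$ gives

$$\phi_j^TU\phi_k=\sum_{i=1}^n\phi_j(i)\phi_k(i+1)-\phi_j(n)\phi_k(n+1)=-(-1)^{j+k}B_jA_k.$$

*Part (c).* For $k\ge\bar p$, let $\tilde J_k$ have probabilities proportional to $\Pr(J_k=j)h_{j+q}$. Then $\bar p\le\tilde J_k\le k$. The first form in (22) shows that, for $i\le k$,

$$\frac{u_i}{u_k}=\frac{B_i}{B_k}\,\mathbb E\frac{b_{i,\tilde J_k}}{b_{k,\tilde J_k}}=\frac{B_i}{B_k}\,\mathbb E\prod_{l=i+1}^k\frac{(l-\tilde J_k)_+}{l+\tilde J_k}.\tag{23}$$

The product is nonincreasing in $\tilde J_k$, so it is at most $b_{i,\bar p}/b_{k,\bar p}$. Induction on $k$ gives

$$\sum_{i\le k}(2i+1)b_{i,\bar p}=\frac{(k+1)(k+\bar p+1)}{\bar p+1}\,b_{k,\bar p}.$$

Since $A_iB_i=\mu_i$, it follows that for $\bar p\le k\le Q$,

$$B_k\sum_{i\le k}A_iu_i\le\frac{(k+1)(k+\bar p+1)}{(\bar p+1)n}\,u_k\le\frac{2u_k}\alpha.$$

All $u_k$ are nonnegative, so (13) yields

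$$u^T(I-U)u\le2\sum_ku_kB_k\sum_{i\le k}A_iu_i\le4W_p/\alpha.\qquad∎$$

We record two further bounds, valid for $i\le k$ (and $k\ge\bar p$ in the first):

$$\frac{u_i}{u_k}\le\frac{A_i}{A_k},\qquad s_k-s_i\ge\frac{(k-i)(k+i+1)}n.\tag{24}$$

For the first, note that $J_k$ is binomial with $k$ trials and a random success probability, distributed as the $(k+1)$st smallest of $n$ uniform variables. Hence $J_k$ increases stochastically with $k$, and $h_j$ is nondecreasing. The second follows from $\log\frac{n+l}{n-l}\ge2l/n$.

## Appendix B: Concentration of $\tilde J_Q$

**Lemma 2.** *Suppose that $\lambda\to\infty$ and that $(\alpha,c)$ converges in $[0,\infty)\times[0,1)$. Let $\alpha,c,\theta,\zeta$ now denote the limits. Then $\tilde J_Q/\lambda$ converges in probability to a number $\xi$ satisfying $\xi\ge1$, $c\xi\le1$ and*

$$\zeta=\frac{1+c^2\xi^2-2c^2\xi}{2\xi-1-c^2\xi^2}.\tag{25}$$

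*Proof:* *Step 1: the number $\xi$.* Put $r=e^{-\theta}$ and $\xi=\alpha(e^\theta-1)/\theta$. We interpret this as $\xi=1$ if $\alpha=0$, and as $\xi=\alpha=1/c$ if $\theta=0$. In every case the first equation of (14) gives

$$(1-r)\xi+rc^2\xi^2=1.\tag{26}$$

Hence $\xi\ge1$. If $\theta>0$, we also have $\alpha<\xi<1/c$, with $1/0=\infty$. Solving (26) for $r$ gives

$$\tanh\frac\theta2=\frac{1-r}{1+r}=\frac{1-c^2\xi^2}{2\xi-1-c^2\xi^2}.$$

The denominator equals $(1+r)\xi(1-c^2\xi)$ and is positive. Equation (25) now follows from (14) and the identity

$$(1+c^2\xi^2-2c^2\xi)^2=c^2(2\xi-1-c^2\xi^2)^2+(1-c^2)(1-c^2\xi^2)^2.$$

If $\theta=0$, the convergence follows from $\bar p\le\tilde J_Q\le Q$. Assume from now on that $\theta>0$.

*Step 2: the ratios of $h$.* For $m\ge p$, let $E_j$ be the elementary symmetric functions of $1,\dots,1/m$, with $E_{-1}=0$, and put $v_m=E_{p-1}/E_p$. Then $h_{m+1}/h_m=1+v_m/(m+1)$. We claim that, for $m>p$,

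$$v_m\le v_{m-1},\qquad p-1\le\sum_{i=1}^m\frac{v_m}{i+v_m}\le p.\tag{27}$$

The second statement is a form of Darroch's inequality [14]. Both are trivial for $p=0$.

For $p\ge1$, let $E_j^{(i)}$ omit the variable $1/i$, and put $r_j^{(i)}=E_{j-1}^{(i)}/E_j^{(i)}$. Newton's inequalities give $r_{p-1}^{(i)}\le r_p^{(i)}$. Since $E_j=E_j^{(i)}+E_{j-1}^{(i)}/i$, the number $v_m$ lies between these two ratios. Taking $i=m$ gives the first claim. The identity $jE_j=\sum_iE_{j-1}^{(i)}/i$ reads $j=\sum_ir_j^{(i)}/(i+r_j^{(i)})$. Using it for $j=p-1$ and $j=p$ gives the second claim.

The sum in (27) differs from $v_m\log(1+m/v_m)$ by at most $1$. The function $t\log(1+1/t)$ increases from $0$ to $1$ on $(0,\infty)$. Thus, if $m/\lambda\to\xi'>\alpha$,

$$\frac{h_{m+1}}{h_m}\to\frac1{1-e^{-\vartheta}},\qquad\text{where }\vartheta\in(0,\infty]\text{ solves }\frac\vartheta{e^\vartheta-1}=\frac\alpha{\xi'}.$$

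*Step 3: concentration.* For $\bar p\le j<Q$,

$$\frac{\Pr(\tilde J_Q=j+1)}{\Pr(\tilde J_Q=j)}=\frac{Q+j+1}{j+1}\cdot\frac{Q-j}{n-1-j}\cdot\frac{h_{j+q+1}}{h_{j+q}}.\tag{28}$$

Each factor is nonincreasing in $j$. If $j/\lambda\to\xi'\in(\alpha,1/c)$, the ratio tends to

$$\frac{1+c\xi'}{\xi'}\cdot\frac{1-c\xi'}{1-c^2\xi'}\cdot\frac1{1-e^{-\vartheta}}.$$

This limit is strictly decreasing in $\xi'$. At $\xi'=\xi$ we have $\vartheta=\theta$, and the limit equals $1$ by (26).

Fix a small $\delta>0$. There is an $\varepsilon>0$ such that, for large $N$, the ratio (28) is at most $1-\varepsilon$ for $j\ge(\xi+\delta)\lambda$ and at least $1+\varepsilon$ for $j\le(\xi-\delta)\lambda$. Summing geometric series shows that $\Pr(|\tilde J_Q/\lambda-\xi|>2\delta)$ is exponentially small in $\lambda$. ∎

## Appendix C: Limit Operators

### A. From the shift to the covariance

Suppose that $f$ is a trigonometric polynomial with coefficients $\hat f_m$, and that $\Xi$ has finitely many nonzero entries. Then

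$$\Gamma_n=\hat f_0I+\sum_{m\ge1}\hat f_m\big(U^m+(U^T)^m\big)+\sum_{j,k}\Xi_{jk}(U^T)^{j-1}(I-U^TU)U^{k-1}.\tag{29}$$

A general $\Gamma_n$ is approximated in norm by such expressions, uniformly in $n$.

**Lemma 3.** *For every real $g_0$,*

$$0\le u^T\Gamma_nu-V_p\le\|\Gamma_n^{-1}\|\,\|\Gamma_nu-g_0u\|^2.\tag{30}$$

*If $u^TUu/W_p\to1$, both ratios in (16) tend to $f(0)$. If $u^TUu/W_p\to-1$, both tend to $f(\pi)$.*

*Proof:* Taking $w=u$ in (7) gives the first inequality. If $\Pi w=u$, then $w^Tu=\|u\|^2$, so

$$w^T\Gamma_nw\ge2g_0\|u\|^2-g_0^2u^T\Gamma_n^{-1}u=u^T\Gamma_nu-(\Gamma_nu-g_0u)^T\Gamma_n^{-1}(\Gamma_nu-g_0u).$$

This proves (30).

Let $\hat u=u/\|u\|$ and suppose $\hat u^TU\hat u\to\pm1$. Since $\|U\|\le1$, both $U\hat u\mp\hat u$ and $U^T\hat u\mp\hat u$ tend to zero in norm. By (29) and approximation, $\|\Gamma_n\hat u-g_0\hat u\|\to0$, with $g_0=f(0)$ or $g_0=f(\pi)$ respectively. Now apply (30). ∎

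Let $\iota_n:\mathbb R^n\to H$ be isometries into a Hilbert space, with $\iota_n\iota_n^*\to I$ strongly. For matrices $X_n$, write $X_n\rightsquigarrow X$ if $\iota_nX_n\iota_n^*\to X$ and $\iota_nX_n^T\iota_n^*\to X^*$ strongly.

**Lemma 4.** *Suppose that $U\rightsquigarrow\mathcal U$ and $\Pi\rightsquigarrow\mathcal P$, and that one of the following holds.*

1. *$\mathcal U$ is unitary. In this case put $\mathcal G=f(\mathcal U)$, regarding $f$ as a function of $e^{\mathrm i\omega}$.*
2. *$\mathcal U^*l_i=l_{i+1}$ for an orthonormal basis $(l_i)_{i\ge1}$. In this case let $\mathcal G$ have the matrix $\Gamma$ in that basis.*

*Then $\Gamma_n\rightsquigarrow\mathcal G$. If moreover $\Pi v_n=v_n$ and $\iota_nv_n\to g$, then*

$$v_n^T\Gamma_nv_n\to\langle g,\mathcal Gg\rangle,\qquad\mathcal V_n(v_n)\to\min\{\langle w,\mathcal Gw\rangle:\mathcal Pw=g\}.$$

*Proof:* The relation $\rightsquigarrow$ respects sums, products and uniform norm approximation. So (29) gives $\Gamma_n\rightsquigarrow\mathcal G$.

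It also respects inverses of uniformly positive definite sequences. Indeed, $\iota_nX_n\iota_n^*+I-\iota_n\iota_n^*$ tends strongly to $X$ and is uniformly positive definite, so its inverse tends strongly to $X^{-1}$. Apply this twice to the last expression in (7). The same expression gives the constrained minimum in $H$. ∎

### B. Three embeddings

*The lattice.* Let $c$ tend to a limit in $(0,1)$, again denoted $c$, and put $t_0=\sqrt{(1-c)/(1+c)}$. Let $\iota_n\phi_k$ be the unit vector of $\ell^2(\mathbb Z)$ at $k-Q$. Then $\mathcal P$ is the restriction to indices $\le0$.

By (13), the $(j,k)$ entry of $\iota_n(I-U)\iota_n^*$ tends to $2ct_0^{k-j}$ for $j\le k$ and to $2c(-t_0)^{j-k}$ for $j>k$. By (24), each fixed row and column has a geometric bound that is uniform for large $n$. Hence $U\rightsquigarrow\mathcal U$, where $\mathcal U$ is a convolution operator. Summing the two geometric series gives its symbol at frequency $\eta$:

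$$1-\frac{2c}{c-\mathrm i\sqrt{1-c^2}\,\sin\eta}.$$

This has modulus one, so $\mathcal U$ is unitary. Writing the symbol as $e^{\mathrm i\omega(\eta)}$, we have

$$\sin^2\frac{\omega(\eta)}2=\frac{c^2}{c^2+(1-c^2)\sin^2\eta}.\tag{31}$$

*The half-line and the line.* If $\lambda\to\lambda_0<\infty$, take $H=L^2(0,\infty)$ and the cells $I_k=[k^2/n,(k+1)^2/n)$. If $\lambda\to\infty$ and $c\to0$, take $H=L^2(\mathbb R)$ and translate these cells by $-\lambda$. In both cases $|I_k|=\mu_k$, and we set $\iota_n\phi_k=\mu_k^{-1/2}1_{I_k}$.

The cells eventually cover any bounded set, and those meeting it have $k/n\to0$ uniformly. Hence $\iota_n\iota_n^*\to I$ strongly. The limit $\mathcal P$ is the restriction to $(0,\lambda_0)$ or to $(-\infty,0)$, respectively.

By (13), the kernel of $\iota_n(I-U)\iota_n^*$ at $(s,s')\in I_j\times I_k$ is $e^{-|s_j-s_k|/2}$, multiplied by $(-1)^{j+k}$ when $j>k$. The lower bound for $s_k-s_i$ in (24) is the distance between the centers of the two cells, and the cells have length at most $2$. So the kernel is bounded in modulus by $e^{1-|s-s'|/2}$. Also $|s_j-s_k|\to|s-s'|$ for fixed $s,s'$, because $\log\frac{n+l}{n-l}\sim2l/n$ when $l/n\to0$.

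The function equal to $(-1)^k$ on $I_k$ tends weakly to zero on bounded intervals, since the cell lengths are monotone and tend to zero there. The alternating half of the kernel therefore contributes nothing in the limit. Apply dominated convergence to continuous test functions of compact support, for both the kernel and its transpose. This gives $U\rightsquigarrow\mathcal U$, where

$$(\mathcal Ug)(s)=g(s)-\int_s^\infty e^{-(s'-s)/2}g(s')\,ds'.\tag{32}$$

On the line, $\mathcal U$ is unitary with symbol $e^{\mathrm i\omega(\eta)}=1-2/(1-2\mathrm i\eta)$, so

$$\sin^2\frac{\omega(\eta)}2=\frac1{1+4\eta^2}.\tag{33}$$

On the half-line, $S=\mathcal U^*$ multiplies Laplace transforms by $(z-\frac12)/(z+\frac12)$. The transform of $l_i$ is $(z-\frac12)^{i-1}/(z+\frac12)^i$, so $Sl_i=l_{i+1}$.

### C. Szegő's extremal problem

The next lemma is classical [7], and we include the short proof.

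**Lemma 5.** *Let $\mathcal G$ be a convolution operator on $\ell^2(\mathbb Z)$ or $L^2(\mathbb R)$ whose even symbol $\Phi$ lies between two positive constants. Let $\mathcal P$ restrict to nonpositive arguments. Let $g$ be the unit vector proportional to $t^{-k}1_{k\le0}$ with $0\le t<1$, or to $e^{ts}1_{s<0}$ with $t>0$, respectively. Then*

$$\langle g,\mathcal Gg\rangle=\mathbb E\Phi(\eta),\qquad\min\{\langle w,\mathcal Gw\rangle:\mathcal Pw=g\}=\exp\mathbb E\log\Phi(\eta).$$

*In the first case the density of $\eta$ is the Poisson kernel at $t$. In the second, $\eta$ is Cauchy with scale $t$.*

*Proof:* The first formula is Parseval's identity. For the second, let $O$ be the outer function on the disc, or on the right half-plane, with $|O|^2=\Phi$ on the boundary. Both $O$ and $1/O$ act as bounded causal filters, and $\langle w,\mathcal Gw\rangle=\|Ow\|^2$.

By causality, the constraint is equivalent to $\mathcal POw=\mathcal POg$. The minimum is therefore $\|\mathcal POg\|^2$. Since $g$ is an exponential, $\mathcal POg=O(t)g$. Finally, $\log|O(t)|^2$ is the Poisson integral of $\log\Phi$. ∎

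## Appendix D: Proofs of Propositions 1, 2 and 6

*Proof of Proposition 1:* By passing to subsequences, we may assume that $(\alpha,c)$ converges in $[0,\infty]\times[0,1]$. There are four cases. In the last two, $c$ and $\zeta$ denote limits.

*Case 1: $\alpha\to\infty$.* Both $c$ and $\theta$ are at most $1/\alpha$, so $(c,\zeta)\to(0,0)$. Lemma 1(c) gives $u^TUu/W_p\to1$, and Lemma 3 applies.

*Case 2: $c\to1$.* By (24),

$$u_{Q-m}/u_Q\le e^{-(s_Q-s_{Q-m})/2}\le e^{-mc/2}.$$

The middle term tends to zero for each $m\ge1$, since $s_Q-s_{Q-1}\to\infty$. Hence $u/\|u\|-\phi_Q\to0$ in norm. As $\phi_Q^TU\phi_Q=1-\mu_Q\to-1$, Lemma 3 gives the limit $f(\pi)$.

*Case 3: the limit of $c$ lies in $(0,1)$.* Use the lattice embedding. By (23) and Lemma 2, for each fixed $m$,

$$\frac{u_{Q-m}}{u_Q}\to t^m,\qquad t=\sqrt{\frac{1+c}{1-c}}\;\frac{1-c\xi}{1+c\xi}\in[0,t_0].$$

The geometric bound in Case 2 still holds. So $\iota_nu/\|u\|$ converges in $\ell^2$ to the vector $g$ of Lemma 5. By Lemmas 4 and 5, the ratios in (16) tend to $\exp\mathbb E\log f(\omega(\eta))$ and $\mathbb Ef(\omega(\eta))$.

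It remains to identify the law of $\omega(\eta)$. Under the Poisson kernel, $\mathbb Ee^{2\mathrm im\eta}=t^{2|m|}$. Hence $\tan\eta$ is Cauchy with scale $(1-t^2)/(1+t^2)$, which equals $c/\zeta$ by (25). Then $Y=c/\tan\eta$ is Cauchy with scale $\zeta$, and (31) becomes (15).

*Case 4: $c\to0$, $\lambda\to\infty$, and $\alpha$ has a finite limit.* Use the line embedding. Fix $s<0$, and let $I_k$ be the cell containing it. Then $(Q^2-k^2)/n\to|s|$, so $k/Q\to1$ and $2\lambda(Q-k)/Q\to|s|$. By Lemma 2, $\tilde J_Q/\lambda\to\xi$ and $\tilde J_Q/Q\to0$ in probability. Therefore

$$\prod_{l=k+1}^Q\frac{(l-\tilde J_Q)_+}{l+\tilde J_Q}\to e^{-\xi|s|}$$

in probability. The product lies in $[0,1]$, so its mean has the same limit. By (23),

$$\frac{\sqrt{\mu_Q}}{u_Q}\,(\iota_nu)(s)\to e^{(\xi-1/2)s}.$$

By (24) the left side is at most $e^{1+s/2}$, and it vanishes for $s\ge0$. The convergence therefore holds in $L^2$.

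Lemmas 4 and 5 now apply with $\eta$ Cauchy of scale $\xi-\frac12$, which equals $1/(2\zeta)$ by (25). Then $Y=1/(2\eta)$ is Cauchy with scale $\zeta$, and (33) becomes (15) with $c=0$. ∎

*Proof of Proposition 2:* Use the half-line embedding. On $I_k$ with $k\le Q$, the function $\iota_nu$ equals $e^{s_k/2}\mathbb Eh_{J_k+q}$. If $k^2/n\to s$, the $m$th factorial moment of $J_k$ is

$$\frac{(k+m)!}{(k-m)!\,(n+1)\cdots(n+m)}\to s^m.$$

So $J_k$ tends to a Poisson variable of mean $s$, with all moments. Since $h_j\le\prod_{i\le j}(1+1/i)=j+1$, we obtain $(\iota_nu)(s)\to\psi(s)$ on $(0,\lambda_0)$.

The functions $\iota_nu$ vanish beyond $\lambda$. They are at most $e^{s_Q/2}(\mathbb EJ_Q+q+1)$, which is bounded. Hence $\iota_nu\to\psi1_{(0,\lambda_0)}$ in $L^2$, and Lemma 4 gives (17). This argument also covers $\lambda_0=0$. ∎

*Proof of Proposition 6:* Fisher information adds over independent sensors. The network CRB is therefore given by (7) and (8) with $\Gamma_n=\big(\sum_m(\Gamma_n^{(m)})^{-1}\big)^{-1}$. These matrices and their inverses are uniformly bounded.

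Apart from these bounds, the preceding proofs use $\Gamma_n$ only through the relation $\|\Gamma_n\hat u-g_0\hat u\|\to0$ of Lemma 3 and the relation $\Gamma_n\rightsquigarrow\mathcal G$ of Lemma 4. Both pass to sums and inverses of uniformly positive definite sequences. ∎

## Appendix E: Proofs of Propositions 3 and 4

*Proof of Proposition 3(a):* For $0\le r<1$, (15) gives

$$|1-re^{\mathrm i\Omega}|^2=\frac{(1+r)^2Y^2+(1-r)^2+4rc^2}{1+Y^2}.$$

For positive $A,B$, the Poisson formula gives $\mathbb E\log(A^2Y^2+B^2)=2\log(A\zeta+B)$. Apply this to (6) with $r=y$ and $r=\bar\rho$.

*Proof of Proposition 3(b):* The function

$$v=\sqrt{1-\bar\rho^2}\,\sum_i\bar\rho^{\,i-1}l_i=\sqrt{2a}\,e^{-as}$$

is a unit vector with $S^*v=\bar\rho v$. Hence $D(S)^*v=D(\bar\rho)v$. From (5), (6) and the identity $\gamma y=(\rho-y)(1-\rho y)$, we obtain

$$\mathcal G=D(S)^*(I-\chi vv^*)D(S).$$

The operator $D(S)$ multiplies Laplace transforms by $\sqrt{f(0)}\,(z+a_y)/(z+a)$. It is causal and has a bounded causal inverse. So (17) is the minimum of $\|g\|^2-\chi\langle v,g\rangle^2$ over functions $g$ that equal $\Psi$ on $(0,\lambda_0)$.

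Put $m_1=\int_0^{\lambda_0}v\Psi$ and $m_2=\int_{\lambda_0}^\infty vg$. For given $m_2$, the least value of $\int_{\lambda_0}^\infty g^2$ is $e^{2a\lambda_0}m_2^2$. The minimum over $m_2$ of $e^{2a\lambda_0}m_2^2-\chi(m_1+m_2)^2$ is $-\chi m_1^2/(1-\chi e^{-2a\lambda_0})$. This gives (19).

*Proof of Proposition 3(c):* Extend the vector $u$ by zeros to a sequence $\tilde u$ on $\mathbb Z$. By Lemma 1(c),

$$\|\Delta\tilde u\|^2=2u^T(I-U)u\le8W_p/\alpha.$$

We have $|f(\omega)-f(0)|\le C|1-e^{\mathrm i\omega}|^2$. For $\rho<1$ we also have

$$(1-\rho)\sum_{i\ge1}\rho^{i-1}\tilde u(i)=\sum_{i\ge1}\rho^{i-1}\big(\tilde u(i)-\tilde u(i-1)\big).$$

Apply Parseval's identity to the term $T(f)$ and the Cauchy–Schwarz inequality to the term $\Xi$. Both $|u^T\Gamma_nu-f(0)W_p|$ and $\|\Gamma_nu-f(0)u\|^2$ are then $O(W_p/\alpha)$. Now (30) gives (20).

Conversely, suppose that $\alpha$ does not tend to infinity. Pass to a subsequence on which $(\alpha,c)$ has a finite limit and Proposition 1 or 2 applies. On $(0,\pi]$ we have $f<f(0)$ if $\rho<1$, and $f>f(0)$ if $\rho=1$.

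Under Proposition 1, the limit of $\zeta$ is positive. Indeed, $\zeta=0$ would require $c=\theta=0$, whereas $\theta=0$ means $\alpha c=1$. So $\Omega>0$ almost surely, and $G\ne f(0)$.

Under Proposition 2, let $g\in\ell^2$ be the Laguerre coefficient sequence of $\psi1_{(0,\lambda_0)}$, so that $W_p\to\|g\|^2>0$. If $\rho<1$, then $\Xi\le0$, and the minimum (17) is at most $\langle g,T(f)g\rangle<f(0)\|g\|^2$. If $\rho=1$, the minimizer $w$ satisfies $\langle w,T(f)w\rangle>f(0)\|w\|^2\ge f(0)\|g\|^2$. In every case the subsequential limit of $V_p/W_p$ differs from $f(0)$. ∎

*Proof of Proposition 4:* Here $n=N-1$ and $Q=P-1$. The vector $u^\circ=\sum_{k\le Q}A_k\phi_k$ represents evaluation at $0$. A telescoping sum gives

$$\|u^\circ\|^2=\prod_{i=0}^Q\frac{n+i+1}{n-i}-1=\frac{\binom{N+P-1}P}{\binom{N-1}P}-1.$$

Since $\beta_0=x(1)-\Delta x(0)$, the linear unbiased estimators of $\beta_0$ are $z_1-w^T\Delta z$ with $\Pi w=u^\circ$. Their variance is $\sigma^2(1+\gamma\tau)+2\sigma^2w_1+w^T\Gamma_nw$.

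The matrix $\Gamma_n/\sigma^2$ is tridiagonal with entries $-1,\ y+1/y,\ -1$. The first column $b$ of its inverse has entries

$$b_i=\frac{y^i-y^{2n+2-i}}{1-y^{2n+2}}\in[0,y^i].$$

Completing the square gives

$$V_0=\sigma^2(1+\gamma\tau-b_1)+\mathcal V_n(u^\circ+\Pi b).\tag{34}$$

It suffices to prove (21) along sequences on which $\lambda$ converges in $[0,\infty]$.

Suppose $\lambda\to\infty$. Then $\|u^\circ\|^2\ge\lambda\to\infty$, while $b$ is bounded. The norms $\sqrt{\mathcal V_n}$ are uniformly equivalent to the Euclidean norm, so $V_0\sim\mathcal V_n(u^\circ)$. Apply Proposition 1 to the differenced data, taking $p=q=0$ there. It gives $\mathcal V_n(u^\circ)\sim G(c,1)\|u^\circ\|^2$, which proves (21).

Suppose $\lambda\to\lambda_0<\infty$, and use the half-line embedding. The image of the first coordinate vector equals $e^{-s_k/2}$ on $I_k$, so it tends to $l_1$. Applying powers of $U^T$ shows that the image of the $i$th coordinate vector tends to $l_i$. Together with the proof of Proposition 2, this gives

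$$\iota_n(u^\circ+\Pi b)\to\Big(e^{s/2}+\sum_{i\ge1}y^il_i\Big)1_{(0,\lambda_0)}.$$

Now $D(S)=\sigma_0(I-yS)$. On $(0,\lambda_0)$ we have $Se^{s/2}=l_1$ and $(I-yS)\sum_iy^il_i=yl_1$. So $D(S)$ maps the limit above to $\sigma_0e^{s/2}$ on that interval. As in the proof of Proposition 3(b),

$$\mathcal V_n(u^\circ+\Pi b)\to\sigma_0^2(e^{\lambda_0}-1).$$

Since $G(0,1)=\sigma_0^2$ and $\|u^\circ\|^2\to e^{\lambda_0}-1$, (21) follows from (34). ∎

## Appendix F: Proof of Proposition 5

There are constants $c_0,\dots,c_3$, depending only on the noise parameters, such that uniformly in $i,j$,

$$[\Gamma_n^{-1}]_{ij}=c_01_{i=j}+c_1y^{|i-j|}+c_2y^{i+j}+c_3y^{2n-i-j}+O(y^n),\qquad c_0+c_1\frac{1+y}{1-y}=\frac1{f(0)}.\tag{35}$$

For $\rho<1$ this is [1, Proposition 1]. For $\rho=1$ it follows from the tridiagonal inverse, whose entry for $i\le j$ is

$$\frac{y^{j-i+1}(1-y^{2i})(1-y^{2n+2-2j})}{\sigma^2(1-y^2)(1-y^{2n+2})}.$$

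Put $\Lambda=(P+1)^2/N$, $g=x^{(q)}$ and $g_i=\Delta^qx(i)$. Norms of functions are taken on $[0,N]$, and we normalize so that $\|g\|_2=1$. Expansion in Legendre polynomials gives $\|g\|_\infty^2\le\Lambda$. Markov's inequality and its $L^2$ version [16] state that, on polynomials of degree at most $P$, differentiation has norm $O(\Lambda)$ in $L^\infty[0,N]$ and in $L^2[0,N]$. Hence

$$\|g'\|_\infty=O(\Lambda^{3/2}),\qquad\|g'\|_2=O(\Lambda),\qquad\|g''\|_2=O(\Lambda^2).$$

If $q=0$, the trapezoidal rule gives $\sum g_i^2=1+\frac12(g(N)^2-g(0)^2)+O(\Lambda^2)$. If $q=1$, then $g_i=\int_i^{i+1}g$, and Poincaré's inequality on unit intervals gives $\sum g_i^2=1-g(0)^2+O(\Lambda^2)$.

Next,

$$\sum_{i,j}y^{|i-j|}g_ig_j=\sum_i\frac{1+y-y^i-y^{n+1-i}}{1-y}\,g_i^2-\frac12\sum_{i,j}y^{|i-j|}(g_i-g_j)^2.$$

The last sum is $O(\|g'\|_2^2)=O(\Lambda^2)$. In each term whose weights decay geometrically from an endpoint, we may replace $g_i$ by $g(0)$ or $g(N)$ at a cost of $O(\|g\|_\infty\|g'\|_\infty)=O(\Lambda^2)$. The remainder in (35) contributes $O(ny^n)=O(\Lambda^2)$. Consequently, with constants $\kappa_1,\kappa_2$ that do not depend on $P$,

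$$f(0)\sum_{i,j}[\Gamma_n^{-1}]_{ij}g_ig_j=\|g\|_2^2+\kappa_1g(N)^2+\kappa_2g(0)^2+O(\Lambda^2)\|g\|_2^2.\tag{36}$$

Choose an $L^2[0,N]$-orthonormal basis of the polynomials of degree at most $Q$. In this basis the information matrix is $f(0)^{-1}(I+Z+O(\Lambda^2))$, where $Z$ represents the two endpoint terms and $\|Z\|=O(\Lambda)$. Its inverse is $f(0)(I-Z+O(\Lambda^2))$.

The coefficient of $t^{\bar p}$ in $g$ is $p^q\beta_p$. We use the Hilbert matrix identities of [3], quoted in [1, Lemma 1]. The polynomial representing this coefficient in $L^2[0,N]$ has squared norm $K/((2\bar p+1)N^{2\bar p+1})$. Its squared values at $N$ and $0$ are $K/N^{2\bar p+2}$ and $KL/N^{2\bar p+2}$. This proves (2) with remainder $O(\Lambda^2)$. Taking $P$ fixed identifies $\kappa_1,\kappa_2$ with the constants of [1].

For (3), use (34), with $\Pi=0$ if $P=0$. The vector $u^\circ+\Pi b$ represents the functional

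$$\Delta x(0)+\sum_ib_ig_i=\frac{g(0)}{1-y}+O(\Lambda^{3/2})\|g\|_2.$$

The functional $g\mapsto g(0)$ has squared norm $P^2/N$, and $f(0)=\sigma^2(1-y)^2/y$. By (36),

$$\mathcal V_n(u^\circ+\Pi b)=\frac{\sigma^2P^2}{yN}+O(\Lambda^2).$$

Since $b_1=y+O(y^n)$, this proves (3) with remainder $O(\Lambda^2)$. ∎

## References

[1] S. Kar, P. K. Varshney and M. Palaniswami, "Cramér-Rao bounds for polynomial signal estimation using sensors with AR(1) drift," *IEEE Trans. Signal Process.*, vol. 60, 2012; arXiv:1205.6903.

[2] U. Grenander, "On the estimation of regression coefficients in the case of an autocorrelated disturbance," *Ann. Math. Statist.*, vol. 25, 1954.

[3] S. Peleg and B. Porat, "The Cramér-Rao lower bound for signals with constant amplitude and polynomial phase," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[4] J. Lee and R. Lund, "A refined efficiency rate for ordinary least squares and generalized least squares estimators for a linear trend with autoregressive errors," *J. Time Ser. Anal.*, vol. 33, 2012.

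[5] E. Canjels and M. W. Watson, "Estimating deterministic trends in the presence of serially correlated errors," *Rev. Econ. Statist.*, vol. 79, 1997.

[6] M. S. Ginovyan, "Asymptotic behavior of the variance of the BLUE for the mean of stationary processes," arXiv:2604.17705, 2026.

[7] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

[8] B. Buchecker, "Szegő's theorem for Jordan arcs," arXiv:2509.12445, 2025.

[9] S. A. Denisov and M. L. Yattselev, "Asymptotics of polynomials orthogonal on an interval with varying weights," arXiv:2608.05236, 2026.

[10] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, 1992.

[11] A. Borodin and G. Olshanski, "The ASEP and determinantal point processes," *Comm. Math. Phys.*, vol. 353, 2017; arXiv:1608.01564.

[12] M. Rosenblum, "A concrete spectral theory for self-adjoint Toeplitz operators," *Amer. J. Math.*, vol. 87, 1965.

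[13] A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

[14] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.

[15] R. Koekoek, P. A. Lesky and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[16] E. Hille, G. Szegő and J. D. Tamarkin, "On some generalizations of a theorem of A. Markoff," *Duke Math. J.*, vol. 3, 1937.
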